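# Metric Learning without Norm Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for learning a Mahalanobis metric on $\mathbb R^d$ usually grow polynomially with the norms of the data and of the matrix. Counting parameters avoids these norms but costs $d^2$. We ask what can be achieved using only the margin $\gamma$ of the pairwise hinge loss, and show that the answer is governed by $\kappa=\min\{d/\gamma^2,d^2\}$. On separable data, a determinant maximization rule has expected risk $O(\kappa/n)$ with no boundedness assumption. No learner that outputs a metric does better, even with two classes. On arbitrary data, every online metric learner admits an online-to-batch conversion with complexity term $O(\sqrt{\kappa/n})$ over the whole positive semidefinite cone. On adversarial separable sequences the norms do matter, but only logarithmically: for small margins and large norms, the optimal cumulative loss is $\Theta(\kappa\ln(UR^2))$, where $U$ bounds the matrix and $R$ bounds the data.

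## 1. Introduction

Supervised metric learning starts from examples $z_t=(x_t,y_t)\in\mathbb R^d\times\mathcal Y$ drawn independently from a distribution $\mathcal D$. A hypothesis is a positive semidefinite matrix $A$. It assigns the squared length $q_A(v)=v^\top Av$ to a vector $v$, and declares two examples to be in the same class when $q_A(x_i-x_j)\le1$. Let $\ell_{01}$ indicate that this declaration is wrong. Put $y_{ij}=1$ if $y_i=y_j$ and $y_{ij}=-1$ otherwise. For $\gamma\in(0,1]$, the hinge loss and its clipped version are
$$
\ell_\gamma(A,z_i,z_j)=\Big[1-\frac{y_{ij}\,(1-q_A(x_i-x_j))}{\gamma}\Big]_+,\qquad \widetilde\ell_\gamma=\min\{\ell_\gamma,1\}\ge\ell_{01}.
$$

Wang, Khardon, Pechyony and Jones (2013) developed an online-to-batch conversion for pairwise losses. In their Section 7 they applied it to $\ell_1$, assuming $\|x\|\le R$ and $\|A\|_F\le U$. The covering factor in their bound has exponent $d$, although the set being covered has dimension $d(d+1)/2$, which is the exponent a covering argument supplies. They also divide the loss by $2+UR^2$, so on the original scale the error grows with $UR^2$. This raises a question: *is $d$ nevertheless the right order, and does it remain so when $U$ and $R$ are dropped?*

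For linear classifiers a margin is useless without a norm bound, because the weights can be rescaled. For metrics the situation differs. Zero hinge loss forces squared distances between classes to exceed those within classes by the factor $(1+\gamma)/(1-\gamma)$. The existence of such a metric is unaffected by invertible affine changes of the features, whereas $UR^2$ can change arbitrarily.

Earlier analyses mostly rely on norms. Jin et al. (2009), Kar et al. (2013) and Cao et al. (2016) obtain bounds with little or no explicit dependence on $d$, but polynomial dependence on the norms. Jain et al. (2017) use the nuclear norm. Verma and Branson (2015) prove upper and lower bounds linear in $d$ for bounded data and bounded spectral norm. In a quantum setting, Cheng et al. (2016) find the fat-shattering order $\min\{d/\gamma^2,d^2\}$ for $0\preceq A\preceq I$ and normalized inputs. The online bounds of Shalev-Shwartz et al. (2004), Davis et al. (2007) and Jain et al. (2008) also scale polynomially with the data.

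The closest norm-free result we know is due to Alon et al. (2024). For triplet comparisons among $N$ items with multiplicative gap $\gamma$, they obtain a dimension bound $\widetilde O(N/\gamma^2)$ by random projection. That technique (Arriaga and Vempala, 2006) also applies to feature vectors, at the cost of logarithmic factors.

We answer the question affirmatively and determine the rates up to constants. Throughout, $c$ and $C$ denote positive universal constants, and
$$\kappa=\min\{d/\gamma^2,\ d^2\}.$$
Our main result is that the minimax risk of learning a metric from separable data is
$$\Theta\big(\min\{1,\kappa/n\}\big)$$
for all $n$, $d$ and $\gamma$, and that a convex program attains it. We add two results for online learners.

1. An arbitrary online metric learner has a risk bound with complexity term $O(\sqrt{\kappa/n})$. Nothing is assumed about the distribution or the size of the matrices.
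2. A projection-free algorithm has a loss bound that is logarithmic in $UR^2$. A lower bound shows that this logarithm must multiply $\kappa$.

Section 2 states the main upper bound and Section 3 proves it. Section 4 gives the conversion, and Section 5 analyzes the online algorithm. Section 6 contains the lower bounds, two of which are proved in the appendix. Section 7 lists open questions.

## 2. Main Technical Result

Write $\mathcal R_{01}$, $\mathcal R_\gamma$ and $\widetilde{\mathcal R}_\gamma$ for the expectations of the three losses on two independent examples. For a pair $p=\{i,j\}$ with $i<j$, put $v_p=x_i-x_j$ and $y_p=y_{ij}$.

A sample is *separable with margin $\gamma$* if some $A^*\succeq0$ satisfies $y_p(1-q_{A^*}(v_p))\ge\gamma$ for all pairs. A distribution is separable with margin $\gamma$ if $\mathcal R_\gamma(A^*)=0$ for some $A^*\succeq0$. The number of classes is unrestricted.

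> **Algorithm 1: Maximum Determinant Metric.**
>
> 1. Let $V$ be the span of $\{v_p:y_p=1\}$. Let $\Pi$ and $\Pi^\perp$ be the orthogonal projections onto $V$ and $V^\perp$.
> 2. Among positive definite operators $A$ on $V$, maximize $\ln\det A$ subject to
> $$y_p\,(1-q_A(v_p))\ge\gamma/2\quad\text{for all }p\text{ with }v_p\in V.\tag{1}$$
> 3. Let $\lambda=\max\{2/\|\Pi^\perp v_p\|^2:v_p\notin V\}$, or $\lambda=0$ if there is no such pair.
> 4. Output $\widehat A=A\Pi+\lambda\Pi^\perp$.

If $V=\{0\}$, the second step is omitted. Otherwise, on a separable sample, the restriction of $q_{A^*}$ to $V$ plus a small multiple of the identity is strictly feasible. The feasible set is bounded because the within-class differences span $V$. Hence the maximizer exists and is unique.

**Theorem 1.** *If $\mathcal D$ is separable with margin $\gamma$, then Algorithm 1, run on $n\ge1$ examples, satisfies*
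$$\mathbb E\,\mathcal R_{01}(\widehat A)\le\frac{128\,\kappa}{n+2}.$$

**Remark 2.** The program is the LogDet objective of Davis et al. (2007) in the limit where the prior matrix tends to infinity. That limit removes the trace term, and with it any reference to the scale of the features.

**Remark 3.** Positive semidefiniteness is essential for a bound linear in $d$. A symmetric matrix can take arbitrary values on $d(d+1)/2$ suitable vectors, so for symmetric matrices the margin does not reduce the dimension.

## 3. Proof of the Main Technical Result

The plan follows the leave-one-out analysis of support vector machines (Vapnik, 1998). The norm of the target is replaced by the parameter of the log-determinant barrier (Nesterov and Nemirovskii, 1994), which is at most $d$. The first three steps establish a deterministic statement.

**Claim 1.** *Every sample that is separable with margin $\gamma$ contains a set of at most $64\kappa$ critical examples with the following property. If one or two other examples are deleted, the output of Algorithm 1 on the remainder is correct on every pair of the original sample.*

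### Step 1: Bounding the multipliers

Let $A$ solve (1) on the full sample and let $r=\dim V$. The optimality conditions give $\alpha_p\ge0$, supported on tight constraints, such that
$$A^{-1}=\sum_p\alpha_py_p\,v_pv_p^\top.\tag{2}$$
By Carathéodory's theorem for cones, we may assume that at most $d(d+1)/2$ multipliers are nonzero.

Let $A^\circ\succeq0$ represent the restriction of $q_{A^*}$ to $V$. Taking the inner product of (2) with $A-A^\circ$ gives
$$
d\ \ge\ r-\operatorname{tr}(A^{-1}A^\circ)=\sum_p\alpha_p\Big[y_p(1-q_{A^*}(v_p))-\frac\gamma2\Big]\ \ge\ \frac\gamma2\sum_p\alpha_p .
$$
Thus $\sum_p\alpha_p\le2d/\gamma$, however large $A^*$ is.

### Step 2: Choosing the critical examples

Define the load of example $i$ as $\sum_{p\ni i}\alpha_p$. The loads sum to at most $4d/\gamma$, and at most $d(d+1)$ of them are nonzero. We declare the following examples critical:

- those with load greater than $\gamma/15$;
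- the endpoints of $r$ within-class pairs whose differences span $V$;
- the endpoints of one pair attaining $\lambda$, if there is one.

Their number is at most $\min\{60d/\gamma^2,\,d(d+1)\}+2d+2\le64\kappa$.

### Step 3: Stability under deletion

Delete one or two noncritical examples. This changes neither $V$ nor $\lambda$. A pair with $v_p\notin V$ joins different classes and still receives squared distance at least $2$, so it is classified correctly. If $V=\{0\}$, all other pairs lie within a class and have distance zero, and we are done.

Otherwise let $A'$ be the new solution of (1). Let $\mu_1,\dots,\mu_r$ be the eigenvalues of $A^{-1/2}A'A^{-1/2}$, and put $\Delta=\max_k|\mu_k-1|$. Then
$$|q_{A'}(v)-q_A(v)|\le\Delta\,q_A(v)\qquad(v\in V).\tag{3}$$
By (2),
$$\operatorname{tr}(A^{-1}A')-r=\sum_p\alpha_py_p\big(q_{A'}(v_p)-q_A(v_p)\big).$$
A surviving pair with $\alpha_p>0$ contributes at most zero, because its constraint is tight at $A$ and holds at $A'$. The deleted pairs have total multiplier at most $2\gamma/15$, and tight pairs have $q_A(v_p)\le3/2$. By (3), the sum is therefore at most $\gamma\Delta/5$.

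Since $A$ is feasible for the new program, the optimality of $A'$ gives $\operatorname{tr}(A'^{-1}A)-r\le0$. Adding the two inequalities, we get
$$\frac{\Delta^2}{1+\Delta}\le\sum_k\Big(\mu_k+\frac1{\mu_k}-2\Big)\le\frac{\gamma\Delta}5 .$$
Hence $\Delta\le\gamma/4$.

Now take any original pair with $v_p\in V$ and apply (1) and (3). If $y_p=1$, then $q_{A'}(v_p)\le(1+\gamma/4)(1-\gamma/2)<1$. If $y_p=-1$, then $q_{A'}(v_p)\ge(1-\gamma/4)(1+\gamma/2)>1$. This proves Claim 1.

### Step 4: Averaging over the held-out pair

Draw $n+2$ examples, which are almost surely separable, and hold out a uniformly random pair. By exchangeability, $\mathbb E\mathcal R_{01}(\widehat A)$ is the probability of an error on that pair after training on the rest. By Claim 1, an error requires one of the two held-out examples to be critical. This has probability at most $2\cdot64\kappa/(n+2)$. ∎

## 4. Risk Bounds for Arbitrary Online Learners

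We now drop separability. An online learner chooses $A_{t-1}\succeq0$ from $z_1,\dots,z_{t-1}$. As in Wang et al. (2013), it is charged for the new example paired with all earlier ones:
$$\widetilde M=\sum_{t=2}^n\frac1{t-1}\sum_{j<t}\widetilde\ell_\gamma(A_{t-1},z_t,z_j).$$
Let $M_{01}$ be the same sum with $\ell_{01}$. For a fixed matrix $A^*$, let $M^*$ be the same sum with $\ell_\gamma(A^*,z_t,z_j)$.

**Theorem 4.** *For every distribution, every online learner, $n\ge2$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\frac1{n-1}\sum_{t=2}^n\widetilde{\mathcal R}_\gamma(A_{t-1})\le\frac{\widetilde M}{n-1}+C\sqrt{\frac\kappa n}+3\sqrt{\frac{\ln(n/\delta)}{n-1}}.$$

The new ingredient is the next lemma. It combines rounding by a Gaussian hyperplane (Goemans and Williamson, 1995) with the convex hull argument for voting classifiers (Koltchinskii and Panchenko, 2002).

**Lemma 5.** *For any $m$ fixed pairs $(z_i,z_i')$ and independent uniform signs $\epsilon_i$,*
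$$\mathbb E\sup_{A\succeq0}\frac1m\sum_{i=1}^m\epsilon_i\,\widetilde\ell_\gamma(A,z_i,z_i')\le C\sqrt{\kappa/m}.$$

*Proof.* We use three standard facts about such averages (see Boucheron et al., 2005). Indicators of affine halfspaces in $\mathbb R^k$ have average at most $C\sqrt{k/m}$. Taking mixtures does not increase the average. Composing each coordinate with an $L$-Lipschitz function multiplies it by at most $L$.

Let $g\sim N(0,A)$ and $\xi\sim N(0,1)$ be independent. The planar wedge $\{(a,b):|b|<ra\}$ has angle $2\arctan r$, so
$$\arctan\sqrt{q_A(v)}=\pi\,\mathbb P\big(\langle g,v\rangle>|\xi|\big).$$
As a function of $v$, the left side is thus $\pi$ times a mixture of halfspace indicators in $\mathbb R^d$.

Write $q=\tan^2\varphi$. For either label, the clipped loss is constant on $q\ge2$. On $q\le2$, its slope in $\varphi$ is at most $2\sqrt q\,(1+q)/\gamma<9/\gamma$ in absolute value. The three facts give the bound $C\sqrt{d/(\gamma^2m)}$.

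Also, $\widetilde\ell_\gamma=\int_0^1\mathbb I[\ell_\gamma>s]\,ds$. This is a mixture of halfspace indicators in the variable $(y,\,yvv^\top)$, where $y$ is the pair label and $v$ the difference. That gives the bound $C\sqrt{d^2/m}$. ∎

*Proof of Theorem 4.* Define $\mathfrak R_m=\mathbb E\sup_A\frac1m\sum_{i\le m}\epsilon_i\widetilde\ell_\gamma(A,z,z_i)$, with $z,z_1,\dots,z_m$ drawn independently from $\mathcal D$. For any pairwise loss with values in $[0,1]$, Lemma 1 of Kar et al. (2013) gives the asserted inequality with $\frac2{n-1}\sum_{m=1}^{n-1}\mathfrak R_m$ in place of $C\sqrt{\kappa/n}$. Apply Lemma 5 conditionally on the examples and sum over $m$. ∎

**Remark 6.** The empirical risk over all pairs is an average of empirical risks over $\lfloor n/2\rfloor$ disjoint pairs. Symmetrization and Lemma 5 therefore bound the expected supremum of $\widetilde{\mathcal R}_\gamma$ minus its empirical value by $C\sqrt{\kappa/n}$. In particular, any minimizer $\widehat A$ of the *unregularized* empirical hinge loss satisfies
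$$\mathbb E\mathcal R_{01}(\widehat A)\le\inf_{A\succeq0}\mathcal R_\gamma(A)+C\sqrt{\kappa/n}.$$

## 5. Application: An Online Algorithm for Metric Learning

Theorem 4 calls for a learner with small cumulative loss. Suppose that $\|x_t\|\le R$ and that the comparator satisfies $0\preceq A^*\preceq UI$. The latter holds in particular when $\|A^*\|_F\le U$.

We use mirror descent with the LogDet divergence, as do Davis et al. (2007) and Jain et al. (2008); see also Christiano (2014). The difference is that each pair is weighted down by its *current* squared distance. This removes the polynomial dependence on $UR^2$.

> **Algorithm 2: Normalized LogDet Descent.**
>
> Fix $\eta\in(0,1/4]$ and initialize $A_1=(U+\eta/(4R^2))\,I$. For $t=2,3,\dots$:
>
> 1. Receive $z_t$. For $j<t$ set $v_{tj}=x_t-x_j$ and $\omega_{tj}=2/\max\{2,q_{A_{t-1}}(v_{tj})\}$.
> 2. Call $j$ *active* if $\ell_\gamma(A_{t-1},z_t,z_j)>0$ (margin version), or if $\ell_{01}(A_{t-1},z_t,z_j)=1$ (mistake version).
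> 3. Update
> $$A_t^{-1}=A_{t-1}^{-1}+\eta G_t,\qquad G_t=\frac1{t-1}\sum_{j\text{ active}}\omega_{tj}\,y_{tj}\,v_{tj}v_{tj}^\top .$$

**Theorem 7.** *On every sequence the iterates are positive definite, and the following bounds hold for every comparator.*

*(a) The mistake version with $\eta=\gamma/10$ satisfies*
$$M_{01}\le2M^*+\frac{20d}{\gamma^2}\ln\Big(1+\frac{40UR^2}\gamma\Big).$$

*(b) Let $\Lambda=\ln(e+4UR^2\sqrt n)$ and suppose $n\ge16d\Lambda$. The margin version with $\eta=\sqrt{d\Lambda/n}$ satisfies*
$$\widetilde M\le M^*+\frac6\gamma\sqrt{nd\Lambda}.$$

*Proof.* Let $N_t\le1$ be the fraction of active pairs in round $t$, and put $H=A_{t-1}^{1/2}G_tA_{t-1}^{1/2}$. Since $\omega_{tj}\,q_{A_{t-1}}(v_{tj})\le2$, we have $\|H\|_F\le2N_t$. Thus $I+\eta H\succeq I/2$, and $A_t$ is positive definite.

Put $\bar A=A^*+\frac{\eta}{4R^2}I$ and
$$D_t=\operatorname{tr}(A_t^{-1}\bar A)-\ln\det(A_t^{-1}\bar A)-d\ \ge0.$$
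Because $\frac\eta{4R^2}I\preceq\bar A\preceq A_1$, we have $D_1\le d\ln(1+4UR^2/\eta)$. Using $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, we obtain
$$D_t-D_{t-1}=\eta\langle G_t,\bar A\rangle-\ln\det(I+\eta H)\le-\eta\langle G_t,A_{t-1}-\bar A\rangle+4\eta^2N_t.\tag{4}$$

Fix an active pair, drop its indices, and write $q=q_{A_{t-1}}(v)$. Then $\gamma\ell_\gamma(A_{t-1})=\gamma-y(1-q)$ and $\gamma\ell_\gamma(A^*)\ge\gamma-y(1-q_{A^*}(v))$. Since $|q_{\bar A}(v)-q_{A^*}(v)|\le\eta$ and $\omega\le1$,
$$\omega y\,(q-q_{\bar A}(v))\ge\gamma\omega\,\ell_\gamma(A_{t-1})-\gamma\ell_\gamma(A^*)-\eta .$$
Moreover, $\omega\ell_\gamma(A_{t-1})\ge\widetilde\ell_\gamma(A_{t-1})$. This is clear if $\omega=1$. Otherwise $q>2$, which for an active pair forces $y=1$ and $\ell_\gamma(A_{t-1})\ge q$.

Substituting into (4) and summing over $t$ gives
$$\sum_t\frac1{t-1}\sum_{j\text{ active}}\widetilde\ell_\gamma(A_{t-1},z_t,z_j)\le M^*+\frac{5\eta}\gamma\sum_tN_t+\frac d{\gamma\eta}\ln\Big(1+\frac{4UR^2}\eta\Big).$$
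In case (a), the left side and $\sum_tN_t$ both equal $M_{01}$, and we rearrange. In case (b), the left side is $\widetilde M$, the sum $\sum_tN_t$ is at most $n$, and the logarithm is at most $\Lambda$. ∎

The proof is unchanged if the averages over $j<t$ are taken over any nonempty buffer. For the full history and independent examples, Theorems 4 and 7(b) show that with probability at least $1-\delta$,
$$\frac1{n-1}\sum_{t=2}^n\mathcal R_{01}(A_{t-1})\le\frac{M^*}{n-1}+\frac C\gamma\sqrt{\frac{d\Lambda}n}+3\sqrt{\frac{\ln(n/\delta)}{n-1}}.$$
For comparison, at $\gamma=1$ the projected gradient method of Wang et al. (2013) has a regret bound of order $UR^2\sqrt n$ on this scale. Theorem 7(b) replaces $UR^2$ by $\sqrt{d\Lambda}$ when the learner's loss is clipped. Note that the identity matrix already has Frobenius norm $\sqrt d$.

## 6. Lower Bounds

Call a learner *proper* if its hypotheses are positive semidefinite matrices. Learners may be randomized.

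**Theorem 8.** *Let $n,d\ge1$ and $\gamma\in(0,1]$.*

*(a) For every proper learner there is a two-class distribution, separable with margin $\gamma$, on which its expected zero-one risk is at least $c\min\{1,\kappa/n\}$.*

*(b) If $d^2+1$ labels are available, the same holds for arbitrary pair predictors and distributions on these labels, with $\kappa$ replaced by $\min\{d/\gamma^2,\,d^2/\ln(2d)\}$.*

**Theorem 9.** *Let $d\ge3$, $\gamma\le1/18$ and $UR^2\ge2^{18}d^2/\gamma$. Consider two-class sequences of arbitrary length with $\|x_t\|\le R$ that are separated with margin $\gamma$ by a matrix of Frobenius norm at most $U$. The smallest worst-case value of $\mathbb EM_{01}$ achievable by a proper online learner is $\Theta(\kappa\ln(UR^2))$.*

### 6.1 A Two-Class Construction

The labels of different pairs cannot be chosen independently, since they must come from two classes. We use three collinear anchors to force the learner to locate the surface of an unknown ellipsoid.

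Let $d\ge3$ and $\gamma\le1/18$, and set
$$p=\Big\lfloor\frac{d-1}2\Big\rfloor,\quad s=\min\{p,\lfloor(18\gamma)^{-2}\rfloor\},\quad\theta=s^{-1/2},\quad\tau=\frac\theta9,\quad\varepsilon=\frac\theta{72}.$$
Then $2\gamma\le\tau\le1/9$ and $ps\ge c\kappa$. We work in an orthogonal sum $\mathbb Re_0\oplus W\subseteq\mathbb R^d$, where $W=\mathbb R^p\times\mathbb R^s$.

The anchor $a=-e_0$ has label $+1$. The anchors $b=(1+\tau)e_0$ and $b'=b+\frac2{\sqrt3}e_0$ have label $-1$. For $u\in W$, $\beta\in[5/4,4/3]$ and $\sigma\in\{\pm1\}$, define the *probe*
$$v(u,\beta,\sigma)=u/\sqrt{\beta+\theta\sigma+\varepsilon}.$$
For a probe $v$, both $v$ and $-v$ have label $+1$. A matrix *fits* $v$ if it is correct on the five pairs $(b,b')$, $(a,\pm v)$ and $(b,\pm v)$.

**Lemma 10.** *(i) No $A\succeq0$ fits both $v(u,\beta,1)$ and $v(u,\beta,-1)$.*

*(ii) Let $Q$ be a positive semidefinite form on $W$, and take any probes that satisfy $|Q(u)-\beta-\theta\sigma|\le\varepsilon$. The anchors and the corresponding points $\pm v$ are separated with margin $\gamma$ by*
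$$q^*(te_0+w)=(1-\gamma)\,\big(3t^2+Q(w)\big)/4.$$

*Proof.* (i) Suppose $A$ fits $v$, and put $h=q_A(e_0)$. The pair $(b,b')$ gives $h\le3/4$. Averaging over $\pm v$ cancels the cross terms, so
$$h+q_A(v)\le1<(1+\tau)^2h+q_A(v).$$
Since $h\le3(1-h)$ and $2\tau+\tau^2\le7\tau/3$, it follows that
$$(1-7\tau)(1-h)<q_A(v)\le1-h.$$
The squared lengths of the two probes are in the ratio $1-2\theta/(\beta+\theta+\varepsilon)\le1-7\tau$. They cannot both lie in this interval.

(ii) Each probe has $1-\tau\le Q(v)\le1$, because $\beta+\theta\sigma+\varepsilon\ge1/4$ and $8\varepsilon=\tau$. In particular $Q(v\pm v')\le4$ for any two probes. Hence all within-class squared distances are at most $1-\gamma$.

The squared distance from $\pm v$ to $b$ or $b'$ is at least $(1-\gamma)(1+5\tau/4)\ge1+\gamma$. The squared distance from $a$ to $b$ or $b'$ is at least $3(1-\gamma)\ge1+\gamma$. ∎

### 6.2 Proof of Theorem 8(a)

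We first prove a bound of order $\min\{1,d/n\}$ for all learners and all $\gamma$. Give $K=\min\{d,n\}$ coordinate vectors mass $1/(2n)$ each and independent uniform binary labels. Put the remaining mass on the origin, with label $+1$. If $w$ is the indicator vector of the negative coordinates, then $2ww^\top$ separates the data with margin $1$.

Each coordinate vector is unseen with probability at least $1/2$. In that case its pair with the origin is misclassified with probability $1/2$. The expected risk is thus at least $K/(8n)$. This settles the cases $d\le2$ and $\gamma>1/18$, where $\kappa\le324d$.

In the remaining cases we use Section 6.1. Draw a uniform sign matrix $S\in\{\pm1\}^{s\times p}$ and put $B=\theta S/2$. Define
$$Q_B(f,g)=\|g+Bf\|^2\qquad(f\in\mathbb R^p,\ g\in\mathbb R^s).\tag{5}$$
For $u_{ij}=(e_j,e_i)$ we have $Q_B(u_{ij})=5/4+\theta S_{ij}$. Lemma 10(ii) therefore applies to the probes $v_{ij}=v(u_{ij},5/4,S_{ij})$.

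Fix $K=\min\{ps,n\}$ of the index pairs, and give each corresponding point $\pm v_{ij}$ mass $1/(8n)$. Give $b$ and $b'$ mass $1/4$ each, and give the remainder, which is at least $1/4$, to $a$.

A matrix that fails to fit $k$ of these probes has risk at least $k/(16n)$. Indeed, an error on $(b,b')$ already costs $1/8$. Otherwise each unfitted probe contributes its own erroneous pair, of probability at least $1/(16n)$.

With probability at least $3/4$, the sample contains neither $v_{ij}$ nor $-v_{ij}$. Given this event, $S_{ij}$ is uniform and independent of the output. By Lemma 10(i), the output then fails to fit $v_{ij}$ with probability at least $1/2$. Averaged over $S$, the expected risk is at least $3K/(128n)$. ∎

**Remark 11.** With two classes, properness matters. Fix a typical point of each class. Their bisector in the metric $A^*$ is a hyperplane that separates the classes almost surely. Learning a halfspace with expected error $O(d/n)$ (Haussler et al., 1994) and comparing predicted labels gives pairwise risk $O(d/n)$. For $\gamma\le d^{-1/2}$, learning the metric therefore takes order $d$ times as many examples as learning the classes.

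**Remark 12.** The factor $\ln(UR^2)$ in Theorem 9 comes from the order of the examples. Suppose a separable sample arrives in uniformly random order and Algorithm 1 is rerun in every round. By Claim 1, round $t$ contains an error with probability at most $64\kappa/t$. Hence $\mathbb EM_{01}\le64\kappa\ln n$, whatever the norms.

## 7. Conclusion and Future Work

At a fixed margin, the sample complexity of Mahalanobis metric learning is linear in the dimension, and norm bounds are not needed. Algorithm 1 is minimax optimal among proper learners for all parameters. With enough labels and $\gamma\ge\sqrt{\ln(2d)/d}$, it is optimal among all learners. On adversarial sequences the norms cost one logarithmic factor.

Several questions remain. We do not know whether the logarithm in Theorem 8(b) can be removed, or how the rate for unrestricted predictors depends on the number of classes. Theorem 1 holds in expectation and assumes that $\gamma$ is known; a high-probability version that adapts to $\gamma$ at the same rate would be useful. It would also be interesting to attain this rate in one pass with a small buffer.

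## Appendix A. Proof of Theorem 8(b)

Put $\gamma'=\max\{\gamma,C_0\sqrt{\ln(2d)/d}\}$ for a large constant $C_0$. If $\gamma'$ exceeds a small constant $c_0\le1/16$, the claim follows from the bound of order $\min\{1,d/n\}$ in Section 6.2. Otherwise set $D=d-1$, $\theta=4\gamma'$ and $m=\lfloor c_1D/\theta^2\rfloor\le d^2$, where $c_1<1$ is a small constant. Choosing $c_0$ small relative to $c_1$ ensures that $m\ge c\min\{d/\gamma^2,d^2/\ln(2d)\}$.

Draw $u_1,\dots,u_m$ independently and uniformly from $\{\pm D^{-1/2}\}^D$, together with independent uniform signs $\sigma_l$. Put $E=\sum_l\sigma_lu_lu_l^\top$.

For fixed unit vectors $x,x'$, the variables $\sigma_l\langle u_l,x\rangle\langle u_l,x'\rangle$ are independent and centered, with subexponential norm $O(1/D)$. By Bernstein's inequality, a sum of at most $m$ of them exceeds $t$ in absolute value with probability at most
$$2\exp\big(-c\min\{t^2D^2/m,\ tD\}\big).\tag{6}$$
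For suitable constants, the following hold together with probability at least $0.9$:

- $\theta\|E\|_{\rm op}\le1$. This follows from (6) on a $1/4$-net of size $9^D$, which gives $\|E\|_{\rm op}\le C(1+\sqrt{m/D})$.
- $\big|\sum_{l\notin\{i,j\}}\sigma_l\langle u_l,u_i\rangle\langle u_l,u_j\rangle\big|\le1/20$ for all $i,j$. This follows from (6) conditionally on $u_i,u_j$.
- $|\langle u_i,u_j\rangle|\le\theta/20$ for all $i\ne j$, by Hoeffding's inequality.

The last two use a union bound over at most $d^4$ pairs and the inequality $\min\{D^2/m,D\}\ge\theta^2D\ge C_0^2\ln(2d)$.

On this event $A=I+\theta E$ is positive semidefinite, and
$$|u_i^\top Au_i-1-\theta\sigma_i|\le\theta/20,\qquad|u_i^\top Au_j|\le\theta/8\quad(i\ne j).$$
Extend $A$ block-diagonally to one more coordinate $e_0$, with $q_A(e_0)=1-\theta$. Give label $0$ to $e_0$ and to every $u_i$ with $\sigma_i=-1$. Give label $i$ to each other $u_i$. Squared distances are then at most $2-3\theta/2$ within classes and at least $2-\theta/2$ between classes. Hence $A/(2-\theta)$ separates the points with margin $\theta/4\ge\gamma$.

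Give $K=\min\{m,n\}$ of the $u_i$ mass $1/(2n)$ each, and give the remainder to $e_0$. Even a learner that knows all the vectors fails to see $u_i$ and errs on $(e_0,u_i)$ with probability at least $1/4$. After conditioning on the event above, this probability is still at least $0.15$. Each such error contributes at least $1/(4n)$ to the risk, so the expected risk is at least $cK/n$. ∎

## Appendix B. Proof of Theorem 9

### Step 1: The upper bound

Theorem 7(a) with $M^*=0$ gives $Cd\gamma^{-2}\ln(UR^2)$ in the stated range.

For the bound $Cd^2\ln(UR^2)$ we use cutting planes, as in Maass and Turán (1994). Put $\delta=\gamma/(4R^2)$ and start from the body $\{0\preceq A\preceq(U+\delta)I\}$. Predict with the centroid of the current body. After a round with an error, intersect the body with the halfspace of matrices that are correct on one misclassified pair.

A halfspace whose interior misses the centroid contains at most a fraction $1-1/e$ of the volume (Grünbaum, 1960). The set $A^*+\{0\preceq E\preceq\delta I\}$ is never cut, and it is a copy of the initial body scaled by $\delta/(U+\delta)$. So at most $Cd^2\ln(1+4UR^2/\gamma)$ rounds contain an error, and each costs at most $1$.

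### Step 2: A target with many scales

We use the notation of Section 6.1. Put $\rho=2^{-9}$ and $L=\lfloor\frac1{18}\log_2(UR^2/d)\rfloor$, so that $L\ge\frac1{72}\log_2(UR^2)$.

Draw sign matrices $S_1,\dots,S_L\in\{\pm1\}^{s\times p}$ as follows, independently for each column index $j$. Write $\sigma_k=S_ke_j$. Given $\sigma_1,\dots,\sigma_{k-1}$, choose $\sigma_k$ uniformly among the sign vectors that satisfy
$$\sum_{l<k}2^{l-k}\,|\langle\sigma_l,\sigma_k\rangle|\le4\sqrt s.\tag{7}$$
For a uniform sign vector, the left side has mean at most $\sqrt s$. By Markov's inequality, the conditional law of $\sigma_k$ is therefore within total variation distance $1/4$ of the uniform law.

Define
$$B_{<k}=\frac\theta2\sum_{l<k}\rho^{l-1}S_l,\qquad B=B_{<L+1},\qquad u_{kij}=\big(\rho^{1-k}e_j,\ e_i-\rho^{1-k}B_{<k}e_j\big).$$
With $Q_B$ as in (5),
$$Q_B(u_{kij})=\Big\|e_i+\frac\theta2\sum_{l=k}^L\rho^{l-k}\sigma_l\Big\|^2.$$
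Let $\beta_k=1+\frac14\sum_{l=k}^L\rho^{2(l-k)}$, which lies in $[5/4,4/3]$. Condition (7) gives $|\langle\sigma_l,\sigma_{l'}\rangle|\le4\sqrt s\,2^{l'-l}$ for $l<l'$. Expanding the square, we obtain
$$
\big|Q_B(u_{kij})-\beta_k-\theta(S_k)_{ij}\big|\le\frac{\theta\rho}{1-\rho}+2\theta\sum_{l\ge0}\rho^{2l}\sum_{l'\ge1}(2\rho)^{l'}\le7\rho\theta\le\varepsilon .
$$
So Lemma 10(ii) applies simultaneously to all the probes $v_{kij}=v(u_{kij},\beta_k,(S_k)_{ij})$.

The columns of $B$ and of each $B_{<k}$ have norm at most $1$. Hence the separating matrix has trace at most $d$, and therefore Frobenius norm at most $d$. All anchors and probes have squared norm at most $20\rho^{2-2L}\le\rho^{-2L}$. Since $d\rho^{-2L}\le UR^2$, a rescaling meets both norm constraints.

### Step 3: Forcing the loss

Go through the triples $(k,j,i)$ in lexicographic order. For each triple, present $a$, then $b$, and then a point chosen independently and uniformly from $\{v_{kij},-v_{kij},b'\}$.

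When the third point arrives, each of $a$ and $b$ makes up at least one third of the history. If the current matrix does not fit $v_{kij}$, the expected loss in that round is therefore at least $1/9$.

Condition on all columns that precede $(k,j)$, which fixes $u_{kij}$. The current matrix depends only on those columns, the first $i-1$ entries of the current column, and independent randomness. If the current column were uniform, Lemma 10(i) would give failure probability at least $1/2$. By the total variation bound, the actual failure probability is at least $1/4$.

Summing over the $Lps$ triples gives
$$\mathbb EM_{01}\ge\frac{Lps}{36}\ge c\,\kappa\ln(UR^2).$$
The random sequence does not depend on the learner's choices, so some fixed sequence achieves this bound. ∎
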